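\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\fro}{\mathrm{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{The Exact Worst Case of t-CUR Sampling, with an Application to\\
Coseparable Nonnegative Tensor Factorization}
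\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The t-CUR decomposition rebuilds a third-order tensor from some of its
horizontal and lateral slices. In their work on coseparable Nonnegative Tensor
Factorization (NTF), Chen, Huang and Wei gave a sufficient condition for slices
sampled by size to yield an exact decomposition. Under the same sampling
hypothesis, we determine the worst-case success probability exactly, for every
spectrum and every sample size. It is a product of two coupon collector
probabilities, with coupons weighted by the squared Fourier singular values.
The proof rests on a comparison theorem: the rank of independent, identically
distributed unit vectors is stochastically smallest when they are eigenvectors
of their second moment matrix. For stable rank $s$, condition number $\kappa$
and tube length $p$, the resulting sample size is $ps\kappa^2$ times one
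logarithm, with optimal leading constant. The earlier bound contains
$\kappa^4$, and it omits the factor $p$, which we show to be necessary. For
nonnegative tensors of tubalrank $r$, a different distribution needs only
$O(r\kappa^2\log(rp))$ slices, and this order is sharp for that distribution.
The sampled slices determine a minimal coseparable NTF, whose core is unique up
to permutations, scalings and cyclic shifts.
\end{abstract}

\section{Introduction}
A low-rank model of a data set is easier to interpret when its factors are
pieces of the data. The CUR decomposition \cite{HHpersp} expresses a matrix
through a few of its rows and columns. Separable and coseparable nonnegative
matrix factorizations \cite{DS,AGKM,PN} ask in addition for nonnegative
coefficients. In each case a small set of representative indices has to be
found, and random sampling is the cheapest way to look for one.

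For images and videos, the t-product of Kilmer and Martin \cite{KM} carries
these models over to third-order tensors. Randomized t-CUR approximations were
developed by Tarzanagh and Michailidis \cite{TM}, and exact t-CUR decompositions
were studied in \cite{CWX}. Su, You, Cai and Huang \cite{SYCH} proved that
uniform sampling gives an exact decomposition of an incoherent tensor.
Akdodshoev, Leplat and Ahmadi-Asl \cite{ALA} recently analyzed adaptive slice
sampling under an assumption that the frequencies are aligned.

The closest work to ours is the t-CUR sampling theorem of Chen, Huang and Wei
\cite[Section 4.2]{CHW}. It extends a matrix theorem of Hamm and Huang
\cite[Theorem 5.1]{HHstab}, which builds on \cite{RV}. Let
$\A\in\mathbb{R}^{m\times n\times p}$ have stable rank $s$ and condition number
$\kappa$. Draw horizontal and lateral indices with replacement from
distributions satisfying
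\begin{equation}\label{eq:adm}
\mathbf p_i\geqslant\alpha^2\frac{\|\A_{i::}\|_\fro^2}{\|\A\|_\fro^2},\qquad
\mathbf q_j\geqslant\beta^2\frac{\|\A_{:j:}\|_\fro^2}{\|\A\|_\fro^2},\qquad
\alpha,\beta\in(0,1].
\end{equation}
This condition covers uniform, slice-size and leverage score sampling. Take
$\delta\in(0,1)$ and $0<\varepsilon<1/\kappa$ with
$\varepsilon^4\delta<4\min\{\alpha,\beta\}^2$. Their theorem asserts that
\begin{equation}\label{eq:old}
C\frac{s}{\varepsilon^4\delta}\log\frac{s}{\varepsilon^4\delta}
\end{equation}
draws of each kind give an exact decomposition with probability at least
$(1-2\mathrm e^{-C_1\alpha^2/\delta})(1-2\mathrm e^{-C_2\beta^2/\delta})$.

That proof approximates $\A^\top*\A$ in the spectral norm, which is more than
exactness requires. We work with the rank of the sample directly. The coupon
collector problem is a familiar source of lower bounds in random sampling; see
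\cite[Section 4]{Tropp25} for the case of tight frames. We show that the
collector with unequal probabilities is exactly the worst case for every
spectrum. Our contributions are the following.
\begin{enumerate}
\item We find the smallest probability of an exact t-CUR decomposition over all
tensors with given Fourier singular values and all distributions satisfying
\eqref{eq:adm} (Theorem~\ref{thm:main}). No better guarantee in terms of these
data is possible, at any sample size. To our knowledge, this result and the
comparison behind it (Theorem~\ref{thm:compare}) are new for matrices as well.
\item We deduce a sample size quadratic in $\kappa$ with the optimal leading
constant (Corollary~\ref{cor:size}), whereas \eqref{eq:old} is quartic. We also
show that the statement around \eqref{eq:old} cannot hold with constants
independent of $p$ (Example~\ref{ex:p}).
\item For nonnegative tensors, which are the subject of \cite{CHW}, we give a
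distribution whose sample size depends only logarithmically on $p$, with a
matching lower bound (Theorem~\ref{thm:spectral} and
Proposition~\ref{prop:lower}). We recover a minimal coseparable NTF from the
sample and settle the uniqueness of its core, which was left open in
\cite[Section 3]{CHW} (Theorem~\ref{thm:core}).
\end{enumerate}

Section~\ref{sec:pre} collects background on the t-product and on coupon
collecting. The comparison theorem is proved in Section~\ref{sec:compare} and
applied to t-CUR sampling in Section~\ref{sec:sampling}.
Section~\ref{sec:core} treats coseparable cores, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
We mostly keep the notation of \cite{CHW}. Calligraphic letters stand for real
third-order tensors, and $\{1:n\}=\{1,\dots,n\}$. The horizontal, lateral and
frontal slices of $\A$ are $\A_{i::}$, $\A_{:j:}$ and $\A_{::k}$, and
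$\A_{ij:}$ is a tube. Sampled index lists may contain repetitions. For a matrix
$A$, we write $A^*$ for its conjugate transpose, $\sigma_j(A)$ for its $j$-th
largest singular value and $\sigma_{\min}(A)$ for its smallest nonzero one.
Logarithms are natural and $\iota=\sqrt{-1}$.

\subsection{Tensor t-product}
The Fourier blocks of $\A\in\mathbb{R}^{m\times n\times p}$ are
\[
\widehat A_k=\sum_{t=1}^p\mathrm e^{-2\pi\iota(k-1)(t-1)/p}\A_{::t},
\qquad k\in\{1:p\},
\]
and $\widehat A$ is the block diagonal matrix that they form.

\begin{definition}[\cite{KM}, t-product]
The product $\A*\mathcal B$ multiplies $\A$ and $\mathcal B$ as matrices of
tubes, where tubes are multiplied by circular convolution. Its Fourier blocks
are $\widehat A_k\widehat B_k$. The transpose $\A^\top$ and the Moore--Penrose
inverse $\A^\dagger$ have blocks $\widehat A_k^*$ and $\widehat A_k^\dagger$.
Every block of the identity tensor $\mathcal I$ is an identity matrix.
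\end{definition}

Throughout, $\A\neq0$ and $r_k=\rank(\widehat A_k)$. The multirank is
$\rank_m(\A)=(r_1,\dots,r_p)$ and the tubalrank is $r=\max_kr_k$. The squared
Frobenius norm is the sum of the squared entries, and
$\|\A\|_2=\max_k\|\widehat A_k\|_2$. The stable rank and the condition number
are
\[
s=\|\A\|_\fro^2/\|\A\|_2^2,\qquad\kappa=\|\A\|_2/\sigma_{\min}(\widehat A).
\]
For $k\geqslant2$, the block $\widehat A_{p+2-k}$ is the complex conjugate of
$\widehat A_k$. It therefore suffices to consider the frequencies in
$\K=\{1:\lfloor p/2\rfloor+1\}$. Put $c_k=1$ if $k=1$ or $k=p/2+1$, and
$c_k=2$ for the other $k\in\K$. If $a_{ik}$ denotes the $i$-th row of
$\widehat A_k$, Parseval's identity reads
\begin{equation}\label{eq:parseval}
p\|\A_{i::}\|_\fro^2=\sum_{k\in\K}c_k\|a_{ik}\|_2^2 .
\end{equation}

\begin{definition}[Spectral distribution]
Let $\rho=\sum_{k\in\K}r_k$. The spectral distribution $\lambda(\A)$ is the
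vector with the $\rho$ entries
\[
\lambda_{kj}=\frac{c_k\,\sigma_j^2(\widehat A_k)}{p\|\A\|_\fro^2},
\qquad k\in\K,\quad j\in\{1:r_k\}.
\]
By \eqref{eq:parseval}, these entries sum to one.
\end{definition}

The next statement is the matrix characterization of \cite{HHpersp}, restated
in \cite[Theorem 3.1]{HHstab}, applied to each Fourier block.

\begin{theorem}[\cite{CWX,HHpersp}, t-CUR decomposition]\label{thm:cur}
Let $\C=\A_{:\J:}$, $\R=\A_{\I::}$ and $\U=\A_{\I\J:}$. The following are
equivalent:
{\rm(i)} $\A=\C*\U^\dagger*\R$;
{\rm(ii)} $\rank_m(\U)=\rank_m(\A)$;
{\rm(iii)} $\rank_m(\C)=\rank_m(\R)=\rank_m(\A)$.
\end{theorem}
We call the pair $(\I,\J)$ \emph{exact} when these conditions hold.

\subsection{Coupon collecting}
Let $\Delta_h=\{\lambda\in\mathbb{R}_+^h:\sum_j\lambda_j\leqslant1\}$.

\begin{definition}[Collector probabilities]
Given $\lambda\in\Delta_h$, make $d$ independent draws. Each gives coupon
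$j\in\{1:h\}$ with probability $\lambda_j$, and a blank otherwise. For an
integer $\ell$, let $\Phi_{d,\ell}(\lambda)$ be the probability of obtaining at
least $\ell$ different coupons. We write $\Phi_d(\lambda)=\Phi_{d,h}(\lambda)$
for the probability of obtaining all of them.
\end{definition}

Each $\Phi_{d,\ell}$ is a symmetric polynomial, and inclusion--exclusion gives
\[
\Phi_d(\lambda)=\sum_{S\subset\{1:h\}}(-1)^{|S|}
\Big(1-\sum_{j\in S}\lambda_j\Big)^d .
\]
Let $\lambda^{(j)}$ be $\lambda$ with its $j$-th entry deleted. A coupon
already obtained acts as a blank, so conditioning on the first draw yields
\begin{equation}\label{eq:rec}
\Phi_{d,\ell}(\lambda)=\Big(1-\sum_j\lambda_j\Big)\Phi_{d-1,\ell}(\lambda)
+\sum_j\lambda_j\Phi_{d-1,\ell-1}(\lambda^{(j)}).
\end{equation}
Multinomial counts are negatively associated \cite{JP}, which implies
$\Phi_d(\lambda)\leqslant\prod_j(1-(1-\lambda_j)^d)$. Together with the union
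bound, this gives
\begin{equation}\label{eq:twosided}
1-\sum_j(1-\lambda_j)^d\leqslant\Phi_d(\lambda)\leqslant
\exp\Big(-\sum_j(1-\lambda_j)^d\Big).
\end{equation}

\section{Rank comparison with the coupon collector}\label{sec:compare}
In this section we compare the span of random vectors with a collection of
coupons. Drawing a coupon deletes one entry of $\lambda$. Drawing a vector $u$
and projecting it out replaces the second moment matrix by its compression to
$u^\perp$, which may move every eigenvalue. We will show that compression is at
least as favorable as deleting a suitably chosen random eigenvalue. This
requires two sign conditions on $\Phi_{d,\ell}$.

\begin{lemma}[Sign conditions]\label{lem:sign}
Let $F=\Phi_{d,\ell}$, and let subscripts of $F$ denote partial derivatives. At
every $\mu\in\Delta_h$,
\[
F_{ii}\leqslant0,\qquad\text{and}\qquad
F_{ij}+\frac{F_i-F_j}{\mu_i-\mu_j}\leqslant0\quad\text{whenever }\mu_i\neq\mu_j .
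\]
\end{lemma}
\begin{proof}
Appending a zero entry does not change $F$, so we may assume $h\geqslant2$. Fix
all entries except $x=\mu_i$ and $y=\mu_j$, where $i\ne j$, and put
$c=1-\sum_{l\neq i,j}\mu_l$. Then $x+y\leqslant c$. Let $w_{a,e}\geqslant0$ be
the sum of $\mu_{l_1}\cdots\mu_{l_e}$ over all words of length $e$ that use
exactly $a$ different coupons, none of them $i$ or $j$. Define
\[
G_a(z)=\sum_{e=0}^d\binom de w_{a,e}\,(c-z)^{d-e},
\qquad G_a=0\ \text{ for }a<0 .
\]
This is a polynomial in $c-z$ with nonnegative coefficients. Hence $G_a''$ is
nonnegative and nonincreasing on $[0,c]$.

The value $G_a(0)$ is the probability of obtaining exactly $a$ of the coupons
other than $i,j$. The values $G_a(x)$, $G_a(y)$ and $G_a(x+y)$ are the
probabilities that this happens while $i$, $j$, or both are missing. To reach
$\ell$ coupons, we need at least one of $i,j$ when $a=\ell-1$, and both when
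$a=\ell-2$. With $H=G_{\ell-1}$ and $G=G_{\ell-2}$, it follows that
\[
F=\text{const}-H(x+y)-G(x)-G(y)+G(x+y).
\]
Therefore $F_{ii}=-H''(x+y)+G''(x+y)-G''(x)\leqslant0$. If $x\ne y$, the mean
value theorem gives a point $\xi$ between $x$ and $y$ such that
\[
F_{ij}+\frac{F_i-F_j}{x-y}=-H''(x+y)+G''(x+y)-G''(\xi).
\]
This is nonpositive because $\xi\leqslant x+y$.
\end{proof}

\begin{lemma}[Compression]\label{lem:compress}
Let $M$ be a Hermitian matrix with eigenvalues $\lambda\in\Delta_h$ and
corresponding orthonormal eigenvectors $w_1,\dots,w_h$. For a unit vector $u$,
let $\mu(u)\in\Delta_{h-1}$ list the eigenvalues of the compression of $M$ to
$u^\perp$. Then
\[
\Phi_{d,\ell}(\mu(u))\geqslant
\sum_{j=1}^h|w_j^*u|^2\,\Phi_{d,\ell}(\lambda^{(j)}).
\]
\end{lemma}
\begin{proof}
The case $h=1$ is trivial. Let $F=\Phi_{d,\ell}$, in $h-1$ variables. For a
probability vector $b\in\mathbb{R}^h_+$, define the monic polynomial
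\[
\chi_b(z)=\sum_{j=1}^hb_j\prod_{i\neq j}(z-\lambda_i),
\]
and let $f(b)$ be the value of $F$ at its roots. The compression has
characteristic polynomial $u^*\operatorname{adj}(zI-M)u$, which is $\chi_b$
with $b_j=|w_j^*u|^2$. For the standard basis vectors we have
$f(e_j)=F(\lambda^{(j)})$. Thus we must prove
\begin{equation}\label{eq:vertex}
f(b)\geqslant\sum_jb_jf(e_j).
\end{equation}
Since $F$ is a symmetric polynomial, both sides are polynomials in
$(b,\lambda)$. By continuity, it suffices to treat
$0<\lambda_1<\dots<\lambda_h$ and vectors $b$ with positive entries.

We prove \eqref{eq:vertex} for all $b$ whose support is exactly $\{1:q\}$, by
induction on $q$. For $q=1$ it is an equality. For $q\geqslant2$, the vector
$b$ lies on a segment $b(t)=(1-t)c+te_q$, $0\leqslant t\leqslant1$, where $c$
is a probability vector with support $\{1:q-1\}$. Inequality \eqref{eq:vertex}
holds at both endpoints. So it is enough to show that $t\mapsto f(b(t))$ is
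concave.

We first check that all roots move in the same direction. Write
\[
\chi_{b(t)}(z)=\psi(z,t)\prod_{i=1}^h(z-\lambda_i),\qquad
\psi(z,t)=(1-t)\sum_{j<q}\frac{c_j}{z-\lambda_j}+\frac{t}{z-\lambda_q}.
\]
For $0<t<1$, we have $\partial_z\psi<0$, and $\psi$ has one zero $\mu_i(t)$ in
each interval $(\lambda_i,\lambda_{i+1})$ with $i<q$. The other roots of
$\chi_{b(t)}$ are the constants $\mu_i=\lambda_{i+1}$, $q\leqslant i<h$. All
$h-1$ roots are simple and smooth in $t$, and they form a point of
$\Delta_{h-1}$. For $i<q$, the equation $\psi(\mu_i,t)=0$ gives
\[
\partial_t\psi(\mu_i,t)=\frac1{(1-t)(\mu_i-\lambda_q)}<0,
\qquad\text{so}\qquad
\mu_i'=-\frac{\partial_t\psi}{\partial_z\psi}<0 .
\]
Hence $\mu_i'\mu_j'\geqslant0$ for all $i,j$.

Next, $\chi_{b(t)}(z)=\prod_i(z-\mu_i(t))$ is affine in $t$. Differentiating
twice in $t$ and then setting $z=\mu_i$, we obtain
\begin{equation}\label{eq:goldfish}
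\mu_i''=2\sum_{j\neq i}\frac{\mu_i'\mu_j'}{\mu_i-\mu_j}.
\end{equation}
The chain rule, \eqref{eq:goldfish} and Lemma~\ref{lem:sign} now give
\[
\frac{\mathrm d^2}{\mathrm dt^2}f(b(t))=\sum_iF_{ii}\,(\mu_i')^2
+2\sum_{i<j}\Big(F_{ij}+\frac{F_i-F_j}{\mu_i-\mu_j}\Big)\mu_i'\mu_j'
\leqslant0 . \qedhere
\]
\end{proof}

\begin{theorem}[Rank comparison]\label{thm:compare}
Let $x$ be a random vector in an $h$-dimensional complex inner product space,
taking finitely many values and satisfying $\|x\|_2\leqslant1$. Let
$\lambda\in\Delta_h$ list the eigenvalues of $M=\E xx^*$. If $x_1,\dots,x_d$
are independent copies of $x$, then for every integer $\ell$,
\[
\Prob\big(\dim\operatorname{span}\{x_1,\dots,x_d\}\geqslant\ell\big)
\geqslant\Phi_{d,\ell}(\lambda).
\]
\end{theorem}
\begin{proof}
We use induction on $d$, simultaneously for all $h$, $\ell$ and $x$. The cases
$d=0$ and $h=0$ are trivial.

Given $x$, replace it by $x/\|x\|_2$ with probability $\|x\|_2^2$ and by $0$
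otherwise. This keeps $M$ unchanged and cannot enlarge the span. So we may
assume $\|x\|_2\in\{0,1\}$, in which case $\Prob(x=0)=1-\sum_j\lambda_j$.

Now condition on $x_1$. If $x_1=0$, the induction hypothesis bounds the
conditional probability below by $\Phi_{d-1,\ell}(\lambda)$. If $x_1=u$ is a
unit vector, let $P=I-uu^*$. Then
\[
\dim\operatorname{span}\{u,x_2,\dots,x_d\}
=1+\dim\operatorname{span}\{Px_2,\dots,Px_d\}.
\]
The vectors $Px_t\in u^\perp$ are independent and identically distributed, with
norm at most one. Their second moment matrix is the compression of $M$ to
$u^\perp$. By the induction hypothesis and Lemma~\ref{lem:compress}, the
conditional probability is at least
\[
\Phi_{d-1,\ell-1}(\mu(u))\geqslant
\sum_j|w_j^*u|^2\,\Phi_{d-1,\ell-1}(\lambda^{(j)}).
\]
Since $\E|w_j^*x_1|^2=\lambda_j$, averaging these bounds over $x_1$ gives the
right-hand side of \eqref{eq:rec}.
\end{proof}

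\begin{remark}\label{rem:credit}
The system \eqref{eq:goldfish} is known as Calogero's goldfish equation
\cite{Cal}. One consequence of Theorem~\ref{thm:compare} is that the vectors
fail to span with probability at most $\sum_j(1-\lambda_j)^d$. This weaker
bound also follows from Tropp's master inequality \cite[Chapter 3]{Tropp15} by
sending its parameter to $-\infty$. So the sufficient sample sizes derived
below are within reach of matrix concentration as well. That bound, however, is
only the first Bonferroni truncation of $\Phi_d$, and it says nothing once the
sum exceeds one. The theorem gives the extremal law of the rank for every $d$.
\end{remark}

\section{t-CUR sampling}\label{sec:sampling}
\subsection{The exact worst case}
We now state the main result.

\begin{theorem}[Sharp t-CUR sampling]\label{thm:main}
Let $\A\in\mathbb{R}^{m\times n\times p}$ and $\lambda=\lambda(\A)$. Let $\I$
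and $\J$ consist of $d_1$ and $d_2$ draws, all independent, from distributions
$\mathbf p$ and $\mathbf q$ satisfying \eqref{eq:adm}.
\begin{enumerate}
\item[\rm(i)] For every integer $\ell$,
\[
\Prob\Big(\sum_{k\in\K}\rank(\widehat R_k)\geqslant\ell\Big)
\geqslant\Phi_{d_1,\ell}(\alpha^2\lambda),\qquad
\Prob\Big(\sum_{k\in\K}\rank(\widehat C_k)\geqslant\ell\Big)
\geqslant\Phi_{d_2,\ell}(\beta^2\lambda).
\]
In particular,
\begin{equation}\label{eq:main}
\Prob\big(\rank_m(\U)=\rank_m(\A)\text{ and }\A=\C*\U^\dagger*\R\big)
\geqslant\Phi_{d_1}(\alpha^2\lambda)\,\Phi_{d_2}(\beta^2\lambda).
\end{equation}
\item[\rm(ii)] For every $\A$, $\alpha$ and $\beta$, there is a tensor
$\mathcal D\in\mathbb{R}^{(\rho+1)\times(\rho+1)\times p}$ whose Fourier blocks
have the same nonzero singular values as those of $\A$, and there are
distributions satisfying \eqref{eq:adm} for $\mathcal D$, such that equality
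holds throughout {\rm(i)} for all $d_1$, $d_2$ and $\ell$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Consider the orthogonal direct sum
$V=\bigoplus_{k\in\K}\operatorname{range}(\widehat A_k^*)$, which has dimension
$\rho$. After drawing the index $i$, choose the frequency $k\in\K$ with
conditional probability
\[
\frac{\alpha^2c_k\|a_{ik}\|_2^2}{p\|\A\|_\fro^2\,\mathbf p_i}.
\]
By \eqref{eq:adm} and \eqref{eq:parseval}, these numbers sum to at most one. If
$k$ is chosen, let $x$ be the vector $a_{ik}^*/\|a_{ik}\|_2$ in the $k$-th
summand of $V$. If no frequency is chosen, let $x=0$. Every nonzero slice has
$\mathbf p_i>0$, so
\[
\E xx^*=\bigoplus_{k\in\K}\frac{\alpha^2c_k}{p\|\A\|_\fro^2}\,
\widehat A_k^*\widehat A_k .
\]
The eigenvalues of this operator on $V$ are the entries of $\alpha^2\lambda$.
Carry out the construction independently for the $d_1$ draws. The resulting
vectors lie in $\bigoplus_{k\in\K}\operatorname{range}(\widehat R_k^*)$, whose
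dimension is $\sum_{k\in\K}\rank(\widehat R_k)$. Theorem~\ref{thm:compare}
gives the first inequality. The second is the first applied to $\A^\top$.

Since $\rank(\widehat R_k)\leqslant r_k$, conjugate symmetry shows that the
first event with $\ell=\rho$ is $\rank_m(\R)=\rank_m(\A)$. The same holds for
$\C$. The two events are independent, so Theorem~\ref{thm:cur} yields
\eqref{eq:main}.

(ii) Label the first $\rho$ horizontal and lateral indices by the pairs $(k,j)$
with $k\in\K$ and $j\in\{1:r_k\}$. Set
\[
\mathcal D_{(k,j),(k,j),t}=\frac{c_k\,\sigma_j(\widehat A_k)}{p}
\cos\frac{2\pi(k-1)(t-1)}p,
\]
and let all other tubes be zero. For $k\in\K$, the block $\widehat D_k$ is
diagonal. Its only nonzero entries are the numbers $\sigma_j(\widehat A_k)$, at
the positions $(k,j)$. By \eqref{eq:parseval}, the horizontal or lateral slice
with label $(k,j)$ carries the fraction $\lambda_{kj}$ of
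$\|\mathcal D\|_\fro^2$. Hence $\mathbf p=(\alpha^2\lambda,1-\alpha^2)$ and
$\mathbf q=(\beta^2\lambda,1-\beta^2)$ satisfy \eqref{eq:adm}. For this tensor,
each sum of ranks in (i) is the number of different labels $(k,j)$ drawn. The
first two inequalities are thus equalities, and so is \eqref{eq:main} by
Theorem~\ref{thm:cur}.
\end{proof}

To compare Theorem~\ref{thm:main} with \eqref{eq:old}, we express it in terms
of $s$ and $\kappa$.

\begin{corollary}[Sample size]\label{cor:size}
Put $L=ps\kappa^2$, and let $\eta\in(0,1)$. Then $\rho\leqslant\min\{L,rp\}$,
and under \eqref{eq:adm} the pair $(\I,\J)$ is exact with probability at least
$1-\eta$ provided that
\begin{equation}\label{eq:size}
d_1\geqslant\frac{L}{\alpha^2}\log\frac{2\rho}\eta,\qquad
d_2\geqslant\frac{L}{\beta^2}\log\frac{2\rho}\eta .
\end{equation}
Conversely, fix $\epsilon\in(0,1)$. For any $p$, $\kappa$ and $\alpha$, there
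are nonnegative tensors with $\rho\to\infty$, and distributions satisfying
\eqref{eq:adm}, for which the success probability tends to zero if
$d_1\leqslant(1-\epsilon)\alpha^{-2}L\log\rho$.
\end{corollary}
\begin{proof}
We have $L=p\|\A\|_\fro^2/\sigma^2_{\min}(\widehat A)$, so
$\lambda_{kj}\geqslant1/L$. This gives $\rho\leqslant L$, while
$\rho\leqslant rp$ is clear. By \eqref{eq:twosided},
$\Phi_{d_1}(\alpha^2\lambda)\geqslant1-\rho\,\mathrm e^{-\alpha^2d_1/L}
\geqslant1-\eta/2$. The other factor in \eqref{eq:main} is bounded in the same
way.

For the converse, use the construction in Theorem~\ref{thm:main}(ii) with the
$\rho$ singular values $\kappa,1,\dots,1$ in the first block and none in the
others. Its tubes are constant and nonnegative, and
$L=\kappa^2+\rho-1\geqslant\rho$. At least $\rho-1$ coupons have probability
$y=\alpha^2/L\leqslant1/\rho$. Since $1-y\geqslant\mathrm e^{-y/(1-y)}$,
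\[
(\rho-1)(1-y)^{d_1}\geqslant(\rho-1)\,\rho^{-(1-\epsilon)\rho/(\rho-1)}
\longrightarrow\infty .
\]
The upper bound in \eqref{eq:twosided} completes the proof.
\end{proof}

For a failure probability of order $\eta$, the bound \eqref{eq:old} asks for at
least a constant times $\alpha^{-2}s\kappa^4\log(1/\eta)\log(s\kappa^4/\delta)$
horizontal slices. In \eqref{eq:size}, the power of $\kappa$ is halved and the
product of logarithms becomes a sum. On the other hand, \eqref{eq:size} has a
factor $p$ that does not appear in \eqref{eq:old}. The following example shows
that it cannot be left out.

\begin{example}\label{ex:p}
Let $\A\in\mathbb{R}_+^{2\times2\times p}$ have the tubes
\[
\A_{11:}=(1,0,\dots,0),\qquad\A_{22:}=(1/p,\dots,1/p),\qquad
\A_{12:}=\A_{21:}=0 .
\]
Then $\widehat A_1=I_2$ and $\widehat A_k=\mathsf{diag}(1,0)$ for
$k\geqslant2$, so $\kappa=1$ and $s=1+1/p\leqslant2$. With $\alpha=\beta=1$,
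the index $2$ is drawn with probability $1/(p+1)$. An exact pair must contain
it, so the success probability is at most $d_1/(p+1)$. Suppose $C,C_1,C_2$ were
independent of $p$. Taking $\varepsilon=1/2$ and a small fixed $\delta$ in
\eqref{eq:old} would then give success probability above $1/2$ with a bounded
number of draws. This is impossible for large $p$.
\end{example}

\subsection{Spectral-size sampling and nonnegative tensors}
The Frobenius norm averages over frequencies, so it gives little weight to a
slice that matters at only one of them. We can avoid this by measuring slices
in the spectral norm $\|\A_{i::}\|_2=\max_k\|a_{ik}\|_2$. We state the result
for horizontal slices. The lateral version follows by passing to $\A^\top$.

\begin{theorem}[Spectral-size sampling]\label{thm:spectral}
Let $\Theta=\sum_i\|\A_{i::}\|_2^2$ and
$\nu_k=\big(\sigma_j^2(\widehat A_k)/\Theta\big)_{j\leqslant r_k}$.
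\begin{enumerate}
\item[\rm(i)] If $\I$ consists of $d$ independent draws from a distribution
with $\mathbf p_i\geqslant\alpha^2\|\A_{i::}\|_2^2/\Theta$, then
\[
\Prob\big(\rank_m(\R)\neq\rank_m(\A)\big)\leqslant
\sum_{k\in\K}\big(1-\Phi_d(\alpha^2\nu_k)\big)\leqslant
\rho\exp\big(-\alpha^2d\,\sigma_{\min}^2(\widehat A)/\Theta\big).
\]
\item[\rm(ii)] Let $\tau>0$. If each $i$ is instead included in $\I$
independently with probability $1-\exp(-\tau\|\A_{i::}\|_2^2)$, then
$\E|\I|\leqslant\tau\Theta$ and
\[
\Prob\big(\rank_m(\R)=\rank_m(\A)\big)\geqslant
\prod_{k\in\K}\prod_{j\leqslant r_k}
\big(1-\mathrm e^{-\tau\sigma_j^2(\widehat A_k)}\big).
\]
Equality holds for the tensor $\mathcal D$ of Theorem~\ref{thm:main}{\rm(ii)}.
\item[\rm(iii)] Let $\A$ be nonnegative, let $B=\sum_t\A_{::t}$, and draw
$\I$ and $\J$ from
\begin{equation}\label{eq:tubesum}
\mathbf p_i=\|B_{i:}\|_2^2/\|B\|_\fro^2,\qquad
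\mathbf q_j=\|B_{:j}\|_2^2/\|B\|_\fro^2 .
\end{equation}
Then $(\I,\J)$ is exact with probability at least $1-\eta$ provided that
\[
d_1,d_2\geqslant\min\{r,ps\}\,\kappa^2\log(2\rho/\eta).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Fix $k\in\K$. For a drawn index $i$, put
$x=\alpha\,a_{ik}^*/\sqrt{\mathbf p_i\Theta}\in
\operatorname{range}(\widehat A_k^*)$. Then $\|x\|_2\leqslant1$ and
$\E xx^*=\alpha^2\widehat A_k^*\widehat A_k/\Theta$.
Theorem~\ref{thm:compare} gives
\begin{equation}\label{eq:onefreq}
\Prob\big(\rank(\widehat R_k)=r_k\big)\geqslant\Phi_d(\alpha^2\nu_k).
\end{equation}
Now take a union bound over $k$ and use \eqref{eq:twosided}.

(ii) The bound on $\E|\I|$ follows from $1-\mathrm e^{-y}\leqslant y$. Make a
Poisson number of draws, with mean $\tau\Theta$, from
$\mathbf p_i=\|\A_{i::}\|_2^2/\Theta$. The set of indices obtained has the law
of $\I$. After a Poisson number of draws, the coupon counts are independent
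Poisson variables as well. Averaging \eqref{eq:onefreq} over $d$ therefore
gives
\[
\Prob\big(\rank(\widehat R_k)=r_k\big)\geqslant
\prod_{j\leqslant r_k}\big(1-\mathrm e^{-\tau\sigma_j^2(\widehat A_k)}\big).
\]
These events are increasing in $\I$. By the Harris inequality \cite{Harris},
the probability of an intersection of increasing events under a product measure
is at least the product of their probabilities. This proves the bound. For
$\mathcal D$, success means that every label $(k,j)$ is included, and that
slice has spectral norm $\sigma_j(\widehat A_k)$. So equality holds.

(iii) By nonnegativity, $|\widehat A_k|\leqslant\widehat A_1=B$ entrywise.
Hence $\|\A_{i::}\|_2=\|B_{i:}\|_2$ and $\Theta=\|B\|_\fro^2$, and similarly
for lateral slices. Moreover, $\|B\|_\fro^2\leqslant r\|\A\|_2^2$ and
$\|B\|_\fro^2\leqslant p\|\A\|_\fro^2=ps\|\A\|_2^2$. Apply (i) with $\alpha=1$
to $\A$ and $\A^\top$, and use Theorem~\ref{thm:cur}.
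\end{proof}

The distributions \eqref{eq:tubesum} take one pass over the data and need
neither a Fourier transform nor a t-SVD. In Example~\ref{ex:p}, they give each
index probability $1/2$.

\begin{remark}
Suppose that each $\operatorname{range}(\widehat A_k)$ has an orthonormal basis
matrix whose rows have squared norm at most $\mu_0r/m$, as in \cite{SYCH}.
Replacing all nonzero singular values by one does not change $\rank_m(\R)$. For
the modified tensor, uniform sampling satisfies the hypothesis of
Theorem~\ref{thm:spectral}(i) with $\alpha^2=\Theta/(\mu_0r)$. Thus
$\mu_0r\log(\rho m^b)$ draws give failure probability at most $m^{-b}$, and
drawing without replacement can only help. For $b\geqslant1$, this is at most
half of the $2b\mu_0r\log(m\sum_{k=1}^pr_k)$ slices used in \cite{SYCH}.
\end{remark}

The next result shows that the order $r\kappa^2\log(rp)$ cannot be lowered for
the distributions \eqref{eq:tubesum}. In particular, $\log p$ is needed even
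when $r$ and $\kappa$ are bounded.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $p\geqslant5$ be prime, let $r\geqslant1$ and $2\leqslant w\leqslant(p+3)/4$
be integers, and put $\theta=2(w-1)/(p-1)\leqslant1/2$. There is a tensor
$\A\in\mathbb{R}_+^{r(p-1)\times r\times p}$ of tubalrank $r$ with
$3/\theta<\kappa^2\leqslant4/\theta$ and the following property. If $\I$
consists of $d\leqslant r\kappa^2\log(rp)/32$ independent draws from
\eqref{eq:tubesum}, then
\[
\Prob\big(\rank_m(\R)=\rank_m(\A)\big)\leqslant C_0\,\kappa^2p^{-1/2}\log^3p,
\]
where $C_0$ is an absolute constant.
\end{proposition}
\begin{proof}
In this proof, frequencies and frontal slices are indexed by $\mathbb Z_p$, and
$|x|$ is the cyclic distance from $x\in\mathbb Z_p$ to $0$. The function
$\phi(x)=\max\{0,1-|x|/w\}$ is the Fourier transform of the Fej\'er kernel
\[
g(y)=\frac1{pw}\Big|\sum_{x=0}^{w-1}\mathrm e^{2\pi\iota xy/p}\Big|^2\geqslant0 .
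\]
Label the horizontal slices by $(b,t)$, with $b\in\{1:r\}$ and
$t\in\mathbb Z_p\setminus\{0\}$. Set $\A_{(b,t),b,y}=g(yt^{-1})$, and let the
other tubes be zero. The nonzero tube of slice $(b,t)$ has Fourier transform
$k\mapsto\phi(kt)$. Its sum is $\phi(0)=1$, so $\mathbf p$ is uniform.

Each Fourier block has $r$ orthogonal columns. Their squared norm is $p-1$ for
$k=0$, and it is $\sum_{x\neq0}\phi(x)^2=(w-1)(2w-1)/(3w)$ for $k\neq0$. Hence
the tubalrank is $r$ and $\kappa^2\theta=6w/(2w-1)\in(3,4]$. It follows that
\[
d\leqslant\frac r{4\theta}\log\max\{r,p\}.
\]
Let $S=\{x:0<|x|<w\}$, so that $|S|=\theta(p-1)$. Success requires that for
every $b$ and every $k\neq0$, some drawn label $(b,t)$ has $kt\in S$. Below we
use $1-y\geqslant\mathrm e^{-2y}$ for $0\leqslant y\leqslant1/2$.

Suppose $r>p$. The frequency $k=1$ alone poses a collector problem with $r$
coupons, each of probability $\theta/r$. By \eqref{eq:twosided}, the success
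probability is at most
$\exp(-r\mathrm e^{-2\theta d/r})\leqslant\mathrm e^{-\sqrt r}\leqslant p^{-1/2}$.

Suppose $r\leqslant p$. Condition on the first coordinates of the drawn labels.
Some $b$ occurs $N\leqslant d/r\leqslant(\log p)/(4\theta)$ times, and the
corresponding second coordinates $t_1,\dots,t_N$ are independent and uniform.
Let $X$ count the $k\neq0$ with $kt_1,\dots,kt_N\notin S$. Success forces
$X=0$. We have $\E X=(p-1)(1-\theta)^N$ and $(1-\theta)^N\geqslant p^{-1/2}$.
For uniform $t\neq0$, put $\gamma(u)=\Prob(t\in S,\ ut\in S)\leqslant\theta$.
Then
\begin{align*}
\operatorname{Var}X&=(p-1)\sum_{u\neq0}
\big[(1-2\theta+\gamma(u))^N-(1-\theta)^{2N}\big]\\
&\leqslant(p-1)N(1-\theta)^{N-1}\sum_{u\neq0}|\gamma(u)-\theta^2| .
\end{align*}
Let $f(a)=\sum_{x\in S}\mathrm e^{-2\pi\iota ax/p}$, which is real and even.
Summing the geometric series gives $|f(a)|\leqslant1+p/(2|a|)$ for $a\neq0$. By
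Parseval's identity, $(p-1)\gamma(u)=p^{-1}\sum_af(a)f(au)$. The term $a=0$
equals $|S|^2/p$, which differs from $(p-1)\theta^2$ by at most one. Therefore
\[
\sum_{u\neq0}|\gamma(u)-\theta^2|\leqslant
1+\frac1{p(p-1)}\Big(\sum_{a\neq0}|f(a)|\Big)^2=O(\log^2p).
\]
Chebyshev's inequality now gives
\[
\Prob(X=0)\leqslant\frac{N\cdot O(\log^2p)}{(p-1)(1-\theta)^{N+1}}
=O\big(\theta^{-1}p^{-1/2}\log^3p\big),
\]
with absolute constants. Since $\theta^{-1}<\kappa^2/3$, the claim follows.
\end{proof}

\section{Coseparable core selection}\label{sec:core}
In \cite{CHW}, t-CUR sampling serves to select a coseparable core from among
the sampled indices. As the authors observe, the selected core need not give an
exact nonnegative factorization. In this section we show that every exact pair
determines a minimal core, whether or not the indices of that core were sampled.

\begin{definition}[\cite{CHW}, Coseparability]
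Let $\A$ be nonnegative. The subtensor $\A_{\I_0\J_0:}$ is a \emph{core} of
$\A$ if $\A=\mathcal P_1*\A_{\I_0\J_0:}*\mathcal P_2$ for some nonnegative
tensors with $(\mathcal P_1)_{\I_0::}=\mathcal I$ and
$(\mathcal P_2)_{:\J_0:}=\mathcal I$.
\end{definition}

We call a core \emph{minimal} if no index can be removed from $\I_0$ or $\J_0$.
As in \cite{CHW}, $\A_{\I_0\J_0:}$ is a core if and only if
\begin{equation}\label{eq:split}
\A=\mathcal P_1*\A_{\I_0::}\quad\text{and}\quad
\A=\A_{:\J_0:}*\mathcal P_2
\quad\text{for some }\mathcal P_1,\mathcal P_2\geqslant0 .
\end{equation}
Indeed, restricting the factorization to $\I_0$ or to $\J_0$ and substituting
back gives \eqref{eq:split}. Conversely, the identity blocks can always be
imposed in \eqref{eq:split}. Restricting its second equation to $\I_0$ and
substituting in the first then gives the factorization.

\begin{algorithm}[ht]
\caption{Minimal coseparable NTF from sampled slices}\label{alg}
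\begin{algorithmic}
\STATE \textbf{Input:} $\C=\A_{:\J:}$, $\U=\A_{\I\J:}$, $\R=\A_{\I::}$
\STATE $\I_0=\{1:m\}$, $\J_0=\{1:n\}$
\FOR{$j=1:n$}
\STATE remove $j$ from $\J_0$ if
$\R_{:j:}=\R_{:,\J_0\setminus\{j\},:}*\mathcal Y$ for some
$\mathcal Y\geqslant0$
\ENDFOR
\FOR{$i=1:m$}
\STATE remove $i$ from $\I_0$ if
$\C_{i::}=\mathcal X*\C_{\I_0\setminus\{i\},:,:}$ for some
$\mathcal X\geqslant0$
\ENDFOR
\STATE find $\mathcal P_1\geqslant0$ with $\C=\mathcal P_1*\C_{\I_0::}$ and
$(\mathcal P_1)_{\I_0::}=\mathcal I$
\STATE find $\mathcal P_2\geqslant0$ with $\R=\R_{:\J_0:}*\mathcal P_2$ and
$(\mathcal P_2)_{:\J_0:}=\mathcal I$
\RETURN $\I_0$, $\J_0$, $\mathcal P_1$, $\mathcal P_2$ and the core
$\C_{\I_0::}*\U^\dagger*\R_{:\J_0:}$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} solves $m+n+2$ linear feasibility problems. Its analysis
adapts the extreme ray argument for separable matrices \cite{DS,AGKM}.
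Selecting columns from compressed data is also an established idea for matrices
\cite{TS}.

\begin{theorem}[Uniqueness and recovery of the core]\label{thm:core}
Let $\A\in\mathbb{R}_+^{m\times n\times p}$.
\begin{enumerate}
\item[\rm(i)] All minimal cores of $\A$ have the same dimensions. Any two of
them differ only by permutations, positive scalings and cyclic shifts (along
the third mode) of their horizontal and lateral slices.
\item[\rm(ii)] If $(\I,\J)$ is exact, Algorithm~\ref{alg} returns a minimal
core of $\A$ and nonnegative factors for it. In particular, this happens with
probability at least $1-\eta$ after $\lceil r\kappa^2\log(2rp/\eta)\rceil$
draws from each distribution in \eqref{eq:tubesum}.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) For $\J_0\subset\{1:n\}$, let $\Gamma(\J_0)$ be the set of products
$\A_{:\J_0:}*\mathcal Y$ with
$\mathcal Y\in\mathbb{R}_+^{|\J_0|\times1\times p}$. This is the cone generated
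by all cyclic shifts of the slices $\A_{:j:}$, $j\in\J_0$. The second equation
of \eqref{eq:split} is solvable exactly when $\Gamma(\J_0)$ equals
$\Gamma:=\Gamma(\{1:n\})$.

The cone $\Gamma$ is finitely generated and lies in the nonnegative orthant.
Hence a subset of $\Gamma$ generates it if and only if that subset contains a
nonzero point of every extreme ray. The cyclic shift is a linear automorphism
of $\Gamma$, so it permutes the extreme rays. Thus $\Gamma(\J_0)=\Gamma$ if and
only if each orbit of extreme rays contains a ray spanned by some $\A_{:j:}$
with $j\in\J_0$. A minimal $\J_0$ consists of exactly one index for each orbit.
The same reasoning applies to $\I_0$.

For two minimal cores we therefore have $\A_{\I_0'::}=\mathcal Q_1*\A_{\I_0::}$
and $\A_{:\J_0':}=\A_{:\J_0:}*\mathcal Q_2$. Here $\mathcal Q_1$ and
$\mathcal Q_2$ are square and nonnegative, with exactly one nonzero entry in
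each horizontal and each lateral slice. Consequently
$\A_{\I_0'\J_0':}=\mathcal Q_1*\A_{\I_0\J_0:}*\mathcal Q_2$, which is the claim.

(ii) Since $\A=\C*\U^\dagger*\R$ and $\R=\A_{\I::}$, we have $\R*\mathcal Z=0$
if and only if $\A*\mathcal Z=0$. Likewise, $\mathcal Z*\C=0$ if and only if
$\mathcal Z*\A=0$. Each system in Algorithm~\ref{alg} thus has the same
solutions as the corresponding system for $\A$.

The cones $\Gamma(\J_0)$ are invariant under shifts, so every removal preserves
$\Gamma(\J_0)=\Gamma$. An index that cannot be removed when it is tested cannot
be removed from a smaller set either. Hence the final $\J_0$ is minimal, and so
is the final $\I_0$. The factors $\mathcal P_1,\mathcal P_2$ exist and satisfy
\eqref{eq:split}, and $\C_{\I_0::}*\U^\dagger*\R_{:\J_0:}=\A_{\I_0\J_0:}$. The
last assertion follows from Theorem~\ref{thm:spectral}(iii) and
$\rho\leqslant rp$.
\end{proof}

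Shifts cannot be omitted in (i). For the $1\times2\times2$ tensor with tubes
$(1,0)$ and $(0,1)$, either tube is a minimal core.

\section{Conclusion}\label{sec:conclusion}
Among tensors with given Fourier singular values, the hardest to sample under
\eqref{eq:adm} is one in which every nonzero slice carries a single singular
value at a single frequency. The best possible t-CUR sampling guarantee is
therefore a coupon collector probability. It gives a sample size that is
quadratic in the condition number and necessarily linear in the tube length.
For nonnegative tensors, sampling from the sum of the frontal slices makes the
dependence on the tube length logarithmic, and the sample determines the
minimal coseparable core.

All of these results concern noiseless data and exact arithmetic. We do not
know whether a comparison as sharp as Theorem~\ref{thm:compare} holds for the
smallest singular value of the sample, which governs stability under noise.

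\end{document}
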